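# Multi-Task Regression on Overlapping Windows: Limit Laws of the Train and Test Risks for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilbert et al. derived the high-dimensional train and test risks of multi-task ridge regression for independent, concentrated samples. We extend their theorem to training sets that also contain, or consist only of, overlapping windows of a multivariate time series, cut at any fixed stride. The stationary series needs only two moments and short memory. Its channels may be dependent, and the noise may depend on the inputs. For every bounded signal we identify all joint limit laws of the risks. They depend on the series only through its spectral density.

Unlike in the independent case, these laws need not be point masses. Each part of the signal that concentrates at one frequency contributes the risk of a ridge regression on a Brownian path. For nondegenerate windows, the test risk concentrates if and only if the signal has no such part. Even then, the independent-sample formula can underestimate it by an arbitrarily large factor.

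## 1 Introduction

Multi-task regression fits several related models at once and lets them share information through the penalty. Ilbert et al. [1] analysed the estimator that splits each weight matrix into a common part and a task-specific part. Their Theorem 1 describes its train and test risks when the sample sizes and the dimension $d$ grow proportionally.

The proof requires independent samples (Assumption 3 in their appendix). Their main application, however, trains on windows cut from one series with stride one. Consecutive samples then share all their entries but one, and a design with order $d^2$ entries contains only order $d$ random variables.

**Approach.** We keep the estimator, the risks and the asymptotic regime of [1], and allow each task to have both independent samples and overlapping windows. In the Fourier domain, the window design is a multiplication operator between two projections. Near each frequency, at scale $1/d$, the multiplier converges to the Fourier transform of white noise. We solve the regression in these local limits and transfer the solution back.

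**Contributions and Main Results.**

1. Theorem 1 gives the limit law and the limit expectation of the train risk and of each task's test risk. The setting of [1] is the case with no windows. For the windows we assume neither concentration nor a well-specified model.
2. The limit splits into deterministic terms and a sum of independent Brownian functionals. Theorem 2 gives a necessary and sufficient condition on the signal for the test risk to concentrate.
3. Proposition 2 shows that no formula involving only the signal, the noise level, the covariances and the sample sizes can cover both kinds of data.

**Applications.** The framework covers multi-task distributed-lag regression, identification of long impulse responses, and linear multivariate forecasting at a fixed horizon.

## 2 Related Work

**Independent samples.** This case is well understood. Cheng and Montanari [2] and Misiakiewicz and Saeed [3] give dimension-free risk equivalents. Ma and Misiakiewicz [4] prove an anisotropic local law under concentration of quadratic forms. Louart [5] treats independent columns with arbitrary second moments, including the resolvent products that appear in ridge risks. The part of Theorem 1 without windows belongs to this theory, and we claim no novelty for it.

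**Dependent samples.** Atanasov et al. [6] and Moniri and Hassani [7] treat separable covariance across samples and features. Huang et al. [8] allow sums of separable terms, and Lahiry and Tieplova [9] study inference with temporally dependent covariates. For window designs, Djehiche et al. [10] give non-asymptotic least-squares bounds. To our knowledge, none of these works gives exact proportional limits when the samples are shifts of one series.

**Random Toeplitz matrices.** Limiting eigenvalue distributions are known for Toeplitz and Hankel matrices [11], their Gram matrices [12], and sample autocovariance matrices [13]. The risks also require the resolvent in prescribed directions, for several coupled designs, against responses that may depend on those designs.

**Sources of the method.** We use the projection–multiplier–projection representation, as do Sen and Virág [14]. The martingale proof of the Fourier central limit theorem follows Peligrad and Wu [15]. The cell problem and the oscillating test functions come from stochastic homogenization [16], and the transfer of approximate solutions from Trotter [17]. Our decomposition of the signal adapts profile decompositions [18] and Wigner measures [19].

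## 3 Framework

**Notation.** We write $d\theta$ for the uniform probability on the circle $\mathbb T$, and $|\theta|$ for the distance to $2\pi\mathbb Z$. A square-summable sequence $(w_j)$ is identified with $w(\theta)=\sum_jw_je^{ij\theta}$. The spaces $H^2_+$ and $H^2_-$ consist of the sequences supported on $j\ge0$ and on $j\le0$. The projection on $0\le j<d$ is $Q_d$. Inner products are linear in the first argument.

Let $B',B''$ be independent standard real Brownian motions. A *circular* Brownian motion with covariance $f$ is $f^{1/2}(B'+iB'')/\sqrt2$, and a *real* one is $f^{1/2}B'$.

### 3.1 Regression Model

There are $T$ tasks. A feature vector $\mathbf x\in\mathbb R^{sd}$ consists of $d$ blocks of size $s$, called lags. Put $p=sT$. The weights of all tasks form a sequence $w=(w_j)_{0\le j<d}$ in $\mathbb R^p$, and $w^{(t)}$ is the part belonging to task $t$. A $p\times p$ matrix acts on $w$ lag by lag.

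A sample of task $t$ has response $y=\langle w^{\star(t)},\mathbf x\rangle+e$, where $w^\star$ is deterministic. For a real positive definite $p\times p$ matrix $\Lambda$, let
$$
\hat w=\arg\min_w\ \langle w,\Lambda w\rangle+\frac1d\sum_{t=1}^T\ \sum_{(\mathbf x,y)\text{ in task }t}\big(y-\langle w^{(t)},\mathbf x\rangle\big)^2. \tag{1}
$$
Let $\mathcal R_{\rm train}$ be the second term of (1) at $\hat w$. Let $\mathcal R_t$ be the mean squared error of $\hat w$ on an independent test sample of task $t$, given the training data. Put $\mathcal R_{\rm test}=T^{-1}\sum_t\mathcal R_t$.

Minimizing the objective of [1] over its common component gives (1) with
$$
s=1,\qquad w=W/\sqrt{Td},\qquad \Lambda=T\big(\mathrm{Diag}(\gamma)+\lambda\mathbf 1\mathbf 1^\top\big)^{-1}.
$$
The risks of [1] are $\mathbb E\mathcal R_{\rm test}$ and $\frac d{Tn}\mathbb E\mathcal R_{\rm train}$, where $n$ is the total sample size. With several outputs, the problem separates and the risks add, so we consider one output.

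### 3.2 Assumptions

**Assumption 1 (High-dimensional asymptotics).** $T$, $s$ and $\Lambda$ are fixed, and $\|w^\star\|=O(1)$. Task $t$ has $m_t$ independent samples and $n_t$ windows, with $m_t/d\to\nu_t\in[0,\infty)$ and $n_t/d\to c_t\in[0,\infty)$.

**Assumption 2 (Independent samples).** For the test sample of task $t$, the vector $\mathbf z=(\mathbf x,-e)$ has second-moment matrix $S_t$ with $\|S_t\|=O(1)$. The $m_t$ independent samples have the same second moments. They are independent of all other samples, and satisfy $\operatorname{Var}(\mathbf z^\top\mathbf B\mathbf z)\le C\|\mathbf B\|_F^2$ for every matrix $\mathbf B$.

A centered vector with Gaussian concentration of Lipschitz functions satisfies the Hanson–Wright inequality [20], and hence this variance bound. Assumption 2 therefore includes the concentrated features and independent Gaussian noise of [1].

**Assumption 3 (Windows).** Let $\xi_k=(u_k,e_k)\in\mathbb R^p\times\mathbb R^T$ be a fixed square-integrable function of $(\dots,\eta_{k-1},\eta_k)$, where $(\eta_k)$ is stationary and weakly mixing, for example i.i.d. With $\mathcal F_k=\sigma(\eta_j:j\le k)$ and $P_k=\mathbb E[\cdot\,|\mathcal F_k]-\mathbb E[\cdot\,|\mathcal F_{k-1}]$, assume Hannan's condition:
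$$
\mathbb E[\xi_0\,|\,\mathcal F_{-\infty}]=0,\qquad\sum_{j\ge0}\|P_0\xi_j\|_{L^2}<\infty .
$$
The windows of task $t$ are $\mathbf x=(u^{(t)}_k,\dots,u^{(t)}_{k-d+1})$, with noise $e=e_{k,t}$, for $1\le k\le n_t$. The test pair $(\mathbf x,e)$ has the second moments of such a window.

Assumption 3 is needed only when there are windows. It holds, for instance, for causal linear processes with summable coefficients and centered i.i.d. innovations of finite variance. It makes the spectral density $f(\theta)=\sum_k\mathbb E[\xi_k\xi_0^\top]e^{ik\theta}$ continuous.

Grouping a scalar series into blocks of $s$ values gives windows with stride $s$. Taking $w^\star=0$ and letting $e_k$ consist of future values gives forecasting.

### 3.3 Decomposition of the Signal

With windows, the risk depends on where the signal lies in lag and in frequency. Besides the mass at the two ends of the window, two kinds of component occur.

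*Waves.* A *frequency* is a sequence $\vartheta_d\to\vartheta$ in $\mathbb T$ that is either *real* (constantly $0$ or constantly $\pi$) or *generic* ($d|2\vartheta_d|\to\infty$). Two frequencies are *separated* if $d|\vartheta_d\pm\vartheta_d'|\to\infty$ for both signs. For $g\in L^2([0,1];\mathbb C^p)$ put
$$
(E_dg)_j=e^{-ij\vartheta_d}\sqrt d\int_{j/d}^{(j+1)/d}g(x)\,dx,\qquad 0\le j<d .
$$
At a real frequency, the *wave* with real profile $g\neq0$ is $E_dg$. At a generic frequency, the wave with profile $g\ne0$ has coefficients $\sqrt2\operatorname{Re}(E_dg)_j$. For example, the moving average $d^{-1/2}(1,\dots,1)$ is a wave at frequency $0$.

*Diffuse sequences.* A bounded sequence of real weight vectors $\rho$ is *diffuse* if:

- $\sup_\theta|\rho(\theta)|=o(\sqrt d)$;
- $\rho_j\to0$ and $\rho_{d-1-j}\to0$ for each fixed $j$;
- there is a positive semidefinite matrix measure $\mu$ on $[0,1]\times\mathbb T$ such that
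$$
\sum_je^{i\omega j/d}\rho_j\rho_{j+l}^\top\longrightarrow\int e^{i\omega x+il\theta}\,d\mu(x,\theta)\qquad(\omega\in\mathbb R,\ l\in\mathbb Z). \tag{2}
$$

If the $\sqrt d\,\rho_j$ are i.i.d. $\mathcal N(0,\mathbf C)$, then $\rho$ is almost surely diffuse, with $\mu=\mathbf C\,dx\,d\theta$.

We call the signal *resolved* if
$$
\lim_{N\to\infty}\limsup_{d\to\infty}\Big\|w^\star-Q_d\big(w^++e^{i(d-1)\theta}w^-\big)-\rho-\sum_{k\le N}\psi_k\Big\|=0. \tag{3}
$$
Here $w^\pm\in H^2_\pm$ are fixed real sequences and $\rho$ is diffuse. The $\psi_k$ form a finite, countable or empty family of waves. Their frequencies are pairwise separated, with limits $\vartheta^k$, and their profiles satisfy $\sum_k\|g_k\|^2<\infty$.

**Lemma 1.** Every bounded sequence of signals has a resolved subsequence.

Results for resolved signals therefore describe every possible limit.

## 4 Main Theoretical Results

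### 4.1 Estimation of the Performances

Let $R_t(v)=\mathbb E(e-\langle v^{(t)},\mathbf x\rangle)^2$ for the test sample of task $t$, and let $\Sigma_t\in\mathbb R^{pd\times pd}$ be the matrix of its quadratic part. For $a>0$ and $b\in(-b_0,\infty)^T$, where $b_0>0$ is a small constant, define
$$
V_d(a,b)=\min_v\Big\{\langle w^\star+v,\Lambda(w^\star+v)\rangle+\frac ad\sum_t\sum_{\text{windows of }t}\big(e-\langle v^{(t)},\mathbf x\rangle\big)^2+\sum_tb_tR_t(v)\Big\}. \tag{4}
$$
Let $H$ be the matrix of the quadratic part of (4), and put $\Delta_{d,t}(a,b)=d^{-1}\operatorname{tr}(\Sigma_tH^{-1})$.

Without windows these quantities are deterministic and explicit, and we set $\mathcal V=V_d$ and $\Delta_t=\Delta_{d,t}$. With windows, $\mathcal V$ and $\Delta_t$ are built from two Gaussian problems. Fix an integer $L>2+\max_tc_t$ and put $I_t=[2,2+c_t]$. The offset $2$ is only a choice of time origin.

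**The wave problem.** For each wave, take an independent Brownian motion on $[0,L]$ with covariance $f(\vartheta^k)$. It is real if the frequency is real and circular otherwise. Write $B_k^{(t)}$ for its components corresponding to $u^{(t)}$. Let $\mathbb B_k$ be the closure, from $L^2([0,1];\mathbb C^p)$ to $\bigoplus_tL^2(I_t)$, of
$$
(\mathbb B_kv)_t(\tau)=\int v^{(t)}(\tau-\tau')^\top dB_k^{(t)}(\tau'),\qquad v\in C_c^\infty(0,1).
$$
Integration by parts defines this map pathwise. It is closable because its adjoint is defined on smooth compactly supported functions.

**The cell problem.** Let $B$ be a circular Brownian motion on $[0,L]$ with covariance $f(\theta)$, and write $B(L)=(Z,Y)\in\mathbb C^p\times\mathbb C^T$. Let $\mathcal G_\theta$ be the space of square-integrable functionals of $B$.

The modulation $dB(\tau)\mapsto e^{i\omega\tau}dB(\tau)$ preserves the law of $B$, so it induces a unitary group $e^{i\omega\mathsf P}$ on $\mathcal G_\theta$. On a multiple Wiener integral against $\prod dB(\tau_i)\prod d\bar B(\tau_j')$, the operator $\mathsf P$ multiplies the kernel by $\sum\tau_i-\sum\tau'_j$. Its only eigenvectors are therefore the constants.

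For deterministic $(z,\alpha)\in\mathbb C^p\times\mathbb C$, consider the Hermitian form
$$
R_{t,\theta}(z,\alpha)=L^{-1}\,\mathbb E\big|\alpha Y_t-z^{(t)\top}Z^{(t)}\big|^2 .
$$
Its coefficients are entries of $f(\theta)$ up to sign, and $R_t(v)=\int R_{t,\theta}(v(\theta),1)\,d\theta$. Write $R_{t,\theta}(z,0)=z^*F_t(\theta)z$ and $\Lambda_b(\theta)=\Lambda+\sum_tb_tF_t(\theta)$. For $x\in[0,1]$ set
$$
\mathcal E_{x,\theta}(z,\alpha)=\inf_v\ \mathbb E\Big[v^*\Lambda v+\sum_tb_tR_{t,\theta}(v,\alpha)+a\sum_t\big|\mathbf 1_{I_t}(x+\mathsf P)\big(\alpha Y_t-v^{(t)\top}Z^{(t)}\big)\big|^2\Big]. \tag{5}
$$
The infimum is over $v\in\mathcal G_\theta^p$ with a finite chaos expansion, $\mathbb Ev=z$, and $\mathbf 1_{[0,1]}(x+\mathsf P)v=v$.

Define the $p\times p$ matrix $h(x,\theta)$ by $\mathcal E_{x,\theta}(z,0)=z^*h(x,\theta)z$. Jensen's inequality and the choice $v=z$ give $\Lambda_b\preceq h\preceq\Lambda_b+a\sum_tc_tF_t$.

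**The limit functions.** Set
$$
\Delta_t=\int_0^1\!\!\int\operatorname{tr}(F_th^{-1})\,d\theta\,dx,\qquad
\mathcal V=\mathcal V^++\mathcal V^-+\int\operatorname{tr}\big[(\Lambda-\Lambda h^{-1}\Lambda)\,d\mu\big]+\sum_k\mathcal W_k, \tag{6}
$$
where
$$
\begin{aligned}
\mathcal V^+&=\inf_{z\in H^2_+}\Big\{\int\mathcal E_{0,\theta}(z(\theta),1)\,d\theta+\operatorname{Re}\langle 2z+w^+,\Lambda w^+\rangle\Big\},\\
\mathcal V^-&=\inf_{z\in H^2_-}\Big\{\int\mathcal E_{1,\theta}(z(\theta),0)\,d\theta+\operatorname{Re}\langle 2z+w^-,\Lambda w^-\rangle\Big\},\\
\mathcal W_k&=\langle g_k,\Lambda g_k\rangle-\big\langle(\Lambda_b(\vartheta^k)+a\mathbb B_k^*\mathbb B_k)^{-1}\Lambda g_k,\Lambda g_k\big\rangle .
\end{aligned}
$$
Only the $\mathcal W_k$ are random. They and their first derivatives are $O(\|g_k\|^2)$, locally uniformly in $(a,b)$.

**Theorem 1 (Asymptotic train and test risk).** Let Assumptions 1 and 2 hold, and suppose that one of the following holds:

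- (i) there are no windows;
- (ii) Assumption 3 holds and the signal is resolved.

Then $\mathcal V$ and $\Delta_t$ are smooth, and the system $\kappa_t\big(1+\Delta_t(1,\kappa)\big)=\nu_t$ has a unique solution $\kappa\in[0,\infty)^T$. Evaluate all functions at $(a,b)=(1,\kappa)$ and put $K_{tt'}=-\kappa_t\,\partial_{b_{t'}}\Delta_t/(1+\Delta_t)$. The matrix $I-K$ is invertible. Define
$$
(\mathcal R_t^\infty)_{t\le T}=(I-K^\top)^{-1}\nabla_b\mathcal V,\qquad
\mathcal R^\infty_{\rm train}=\partial_a\mathcal V+\sum_t\frac{\kappa_t(1-\partial_a\Delta_t)}{1+\Delta_t}\,\mathcal R_t^\infty . \tag{7}
$$
In case (i), $\mathcal R_t-\mathcal R_t^\infty$ and $\mathcal R_{\rm train}-\mathcal R_{\rm train}^\infty$ tend to $0$ in $L^1$. In case (ii),
$$
(\mathcal R_{\rm train},\mathcal R_1,\dots,\mathcal R_T)\longrightarrow(\mathcal R^\infty_{\rm train},\mathcal R^\infty_1,\dots,\mathcal R^\infty_T)
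$$
in law, and the expectations converge. If the signal has no waves, this limit is deterministic and the convergence holds in $L^1$.

The proof is in Appendices B and C. With windows only, $\kappa=0$ and (7) is simply the gradient of $\mathcal V$ at $(1,0)$. By Lemma 1, two series with the same spectral density give asymptotically equal expected risks for every bounded signal.

Case (i) is the setting of Theorem 1 of [1]. It gives the standard independent-sample formula, which differs from the test risk printed there. To see that a correction is needed, take $W=0$, one output with noise variance $\sigma^2$, and $\lambda,\gamma_t\to0$. The estimator vanishes and its test risk tends to $\sigma^2$, whereas the printed expression tends to $\sigma^2(1+n/(Td))$.

### 4.2 Error Contribution Analysis

We now specialize to the signal-plus-noise model of [1].

**Proposition 1.** In case (ii), let $m_t=0$ for all $t$ and $w^\pm=0$. Let the $e_{k,t}$ be i.i.d. with variance $\sigma^2$ and independent of $u$. At $(a,b)=(1,0)$, put $\Gamma=h^{-1}$, $\Gamma_t=-\partial_{b_t}h^{-1}$ and $v_k=(\Lambda+\mathbb B_k^*\mathbb B_k)^{-1}\Lambda g_k$. Then
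$$
\mathcal R_t^\infty=\underbrace{\int\operatorname{tr}(\Lambda\Gamma_t\Lambda\,d\mu)}_{\text{diffuse signal}}+\underbrace{\sum_k\langle F_t(\vartheta^k)v_k,v_k\rangle}_{\text{waves}}+\underbrace{\sigma^2\iint\operatorname{tr}(F_t\Gamma-\Lambda\Gamma_t)\,d\theta\,dx+\sigma^2}_{\text{noise}}.
$$

Tasks interact within each frequency, through $\Lambda$ and the cross-spectra of the inputs. No equation couples different frequencies, in contrast with the fixed point $\kappa$ for independent samples. The wave terms do not average out.

**Theorem 2 (Criterion for concentration).** Let Assumptions 1–3 hold, with $m_t=0$ and $c_t>0$ for all $t$. Suppose that the spectral density of $u$ is positive definite at every $\theta$. Then $\mathcal R_{\rm test}-\mathbb E\mathcal R_{\rm test}\to0$ in probability if and only if
$$
\sup_\theta\Big|\sum_{j<d}w_j^\star e^{ij\theta}\Big|=o(\sqrt d). \tag{8}
$$

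The proof shows that, in the limit, each wave is learned almost perfectly with positive probability, and is almost entirely missed with positive probability.

### 4.3 Simplified Model

Take $T=s=1$, and let $F=F_1$ be the spectral density of the input. Let $\pi_c$ be the limiting eigenvalue distribution of $X^\top X/d$, where $X$ is an $n\times d$ Toeplitz matrix built from i.i.d. standard Gaussians and $n/d\to c$ [12].

**Proposition 2.** In the setting of Proposition 1, let the signal be diffuse with $\mu=dx\,d\theta$. Then
$$
\mathcal R_1^\infty=\sigma^2+\iint\frac{\Lambda^2F(\theta)+\sigma^2yF(\theta)^2}{(\Lambda+yF(\theta))^2}\,\pi_c(dy)\,d\theta\ \ge\ \sigma^2+(1-c)_+\int F\,d\theta .
$$
On the other hand, let $\sigma=0$, $c\in(0,1)$ and $\delta>0$. There are a Gaussian moving-average input and a penalty $\Lambda$ for which $cd$ independent samples with the same law as a window give a limit test risk below $\delta\int F\,d\theta$.

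Thus windows always miss a fraction $1-c$ of this signal's variance, while equally many independent samples can miss almost none of it.

## 5 Conclusions and Future Works

The risks of multi-task ridge regression have an exact description on overlapping windows, for every bounded signal and jointly with independent samples. Overlap changes the deterministic limit, and it makes the limit random for signals concentrated in frequency. Natural next questions are convergence rates, vanishing penalties, and a stride or a number of tasks that grows with $d$.

# Appendix

**Roadmap.** Appendix A proves Lemma 1. Appendix B finds the limit of the minimization problem (4), which is the main step. Appendix C adds the independent samples and proves Theorem 1. Appendix D proves the remaining results, and Appendix E states the limitations.

## A Decomposition of the Signal (Proof of Lemma 1)

We pass to subsequences freely. Let $w^+$ and $w^-$ be weak limits of $w^\star$ and $e^{-i(d-1)\theta}w^\star$. Subtract their contribution in (3) and call the remainder $\rho^0$. Its coefficients tend to $0$ at both ends.

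Suppose that $N$ waves have been removed, leaving $\rho^N$, and that $E_d^*\rho^N\to0$ weakly at each of their frequencies. Let
$$
\delta_N=\limsup_d\ d^{-1/2}\sup_\theta|\rho^N(\theta)|.
$$
If $\delta_N=0$, stop. Otherwise choose a convergent sequence $\vartheta_d$ along which this value is attained. Since $\rho^N$ is real, the induction hypothesis implies that $\vartheta_d$ is separated from the earlier frequencies.

Either $\vartheta_d$ is generic, or it equals $\omega_d/d$ or $\pi+\omega_d/d$ with $\omega_d\to\omega$. In the latter cases replace it by $0$ or $\pi$; in the generic case put $\omega=0$. Let $\tilde g$ be a weak limit of $E_d^*\rho^N$. Then $|\int\tilde g(x)e^{i\omega x}dx|=\delta_N$, so $\|\tilde g\|\ge\delta_N$.

Subtract the wave with profile $g_{N+1}=\tilde g$ in the real case and $g_{N+1}=\sqrt2\tilde g$ in the generic case. Summation by parts, first for smooth profiles, shows that $E_dg$ and $E'_dg'$ are asymptotically orthogonal whenever $d|\vartheta_d-\vartheta_d'|\to\infty$. Hence the induction hypothesis persists, and
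$$
\|\rho^{N+1}\|^2=\|\rho^N\|^2-\|g_{N+1}\|^2+o(1).
$$
It follows that $\sum_k\|g_k\|^2<\infty$ and $\delta_N\to0$.

Take a diagonal subsequence and put $\rho=\rho^{N_d}$, where $N_d\to\infty$ slowly enough (or $N_d$ is the stopping index). This gives (3) and the first two diffuseness conditions.

Finally, the shift and multiplication by $e^{i\omega j/d}$ commute up to $O(1/d)$. The left side of (2) is equicontinuous in $\omega$, so it has a subsequential limit that is continuous and positive definite on $\mathbb R\times\mathbb Z$. Bochner's theorem gives $\mu$. Its first marginal is carried by $[0,1]$, by the case $l=0$. ∎

## B The Minimization Problem and Its Limit

Since $\|w^\star\|=O(1)$, there is $c_*>0$ such that
$$
\alpha^2+\langle v+\alpha w^\star,\Lambda(v+\alpha w^\star)\rangle\ge2c_*(\alpha^2+\|v\|^2).
$$
We choose $b_0$ so that $b_0\sum_t\|S_t\|\le c_*$ and, under Assumption 3, $\Lambda_b\succeq c_*I$.

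**Proposition 3.** In case (ii), $V_d\to\mathcal V$ in finite-dimensional distributions. Moreover, for every continuous matrix function $\mathbf C(\theta)$,
$$
d^{-1}\operatorname{tr}(Q_d\mathbf CQ_dH^{-1})\longrightarrow\iint\operatorname{tr}(\mathbf Ch^{-1})\,d\theta\,dx\quad\text{in }L^1. \tag{9}
$$
In particular $\Delta_{d,t}\to\Delta_t$, because $\Sigma_t=Q_dF_tQ_d$.

### B.1 Fourier form of the problem

By stationarity we may index the windows by $2d<k\le2d+n_t$. Put
$$
\zeta_d(\theta)=(Z_d(\theta),Y_d(\theta))=d^{-1/2}\sum_{k=1}^{Ld}\xi_ke^{ik\theta}.
$$
Let $D_d$ multiply the $j$th Fourier coefficient by $j/d$. Then $e^{i\omega D_d}$ is translation by $\omega/d$, and $Q_d=\mathbf 1_{[0,1)}(D_d)$. With $\Pi_{t,d}=\mathbf 1_{(2,\,2+n_t/d]}(D_d)$, define, for $v$ in the range of $Q_d$,
$$
(X_dv)_t=\sqrt a\,\Pi_{t,d}\big(v^{(t)\top}Z_d^{(t)}\big),\qquad(\epsilon_d)_t=\sqrt a\,\Pi_{t,d}Y_{d,t}.
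$$
Write $R_{t,\theta}(z,1)=z^*F_tz-2\operatorname{Re}\varphi_t^*z+R_{t,\theta}(0,1)$, and put $\chi_d=Q_d\sum_tb_t\varphi_t-\Lambda w^\star$. By Parseval's identity, the objective in (4) equals
$$
\langle w^\star,\Lambda w^\star\rangle+\sum_tb_tR_t(0)+\mathcal J(v),\qquad
\mathcal J(v)=\langle\Lambda_bv,v\rangle-2\operatorname{Re}\langle v,\chi_d\rangle+\|\epsilon_d-X_dv\|^2 .
$$
This quadratic has real coefficients, so allowing complex weights does not change its minimum.

On $\mathcal K_d=(\operatorname{Ran}Q_d)^p\oplus\bigoplus_t\operatorname{Ran}\Pi_{t,d}$, let
$$
\mathcal L_d(v,r)=(Q_d\Lambda_bv-X_d^*r,\ X_dv+r). \tag{10}
$$
The off-diagonal part is skew-adjoint, so $\|\mathcal L_d^{-1}\|\le\max(1,1/c_*)$. The normal equations give
$$
\min\mathcal J=\operatorname{Re}\big(\langle\epsilon_d,r\rangle-\langle v,\chi_d\rangle\big),\qquad(v,r)=\mathcal L_d^{-1}(\chi_d,\epsilon_d). \tag{11}
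$$
Also, the first component of $\mathcal L_d^{-1}(\chi,0)$ is $H^{-1}\chi$.

### B.2 Local limit of the Fourier transform

For a Brownian motion $B$, write $\Xi(\omega)=\int_0^Le^{i\omega\tau}dB(\tau)$. These variables generate the same $\sigma$-field as $B$.

**Lemma 2.** For finitely many pairwise separated frequencies, the processes $\omega\mapsto\zeta_d(\vartheta_d^k+\omega/d)$ converge jointly, in finite-dimensional distributions, to independent processes $\Xi_k$. The underlying Brownian motions have covariance $f(\vartheta^k)$, and are real for real frequencies and circular for generic ones. Moreover, $\{|\zeta_d(\theta)|^2\}_{d,\theta}$ is uniformly integrable, and
$$
\mathbb E|\zeta_d(\theta+\omega/d)-\zeta_d(\theta)|^2\le C\omega^2. \tag{12}
$$

*Proof.* Since $f$ is bounded, $\mathbb E|\sum_k\alpha_k\xi_k|^2\le C\sum_k|\alpha_k|^2$. This gives (12).

Let $\mathsf M_l(\theta)=\sum_{j\ge0}e^{ij\theta}P_l\xi_{l+j}$. These are stationary martingale differences, $L^2$-continuous in $\theta$, with $\mathbb E\,\mathsf M_0\mathsf M_0^*=f$. Expanding $\xi_k=\sum_jP_{k-j}\xi_k$ and shifting the index gives
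$$
\Big\|\zeta_d(\theta)-d^{-1/2}\sum_{l=1}^{Ld}e^{il\theta}\mathsf M_l(\theta)\Big\|_{L^2}\le\sum_j\sqrt{2\min(j/d,L)}\ \|P_0\xi_j\|_{L^2}\to0 .
$$
At $\theta=\vartheta_d^k+\omega/d$ we may further replace $\mathsf M_l(\theta)$ by $\mathsf M_l(\vartheta^k)$.

We use the martingale central limit theorem [21, Theorem 3.2]. It states that a martingale difference array with $\mathbb E\max_lX_{d,l}^2\to0$, whose sum of squares tends in probability to a constant, has an asymptotically centered normal sum with that variance.

Consider a real linear combination of the real and imaginary parts of our martingales. The first condition holds because $\sqrt d\,|X_{d,l}|$ has a stationary square-integrable envelope. The sum of squares is a finite combination of averages $d^{-1}\sum_le^{il\alpha_d}U_l$, with $(U_l)$ a stationary integrable function of $\eta$. We have
$$
\sup_\alpha\ \mathbb E\Big|d^{-1}\sum_{l\le Ld}e^{il\alpha}(U_l-\mathbb EU_0)\Big|\to0 .
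$$
Indeed, for bounded $U$ the second moment is at most $Cd^{-1}\sum_{|l|\le Ld}|\operatorname{Cov}(U_0,U_l)|$, which vanishes by weak mixing. Truncation gives the general case.

It remains to compute the covariances. The average $d^{-1}\sum_{l\le Ld}e^{il\alpha_d}$ tends to $0$ if $d|\alpha_d|\to\infty$, and to $\int_0^Le^{i\omega\tau}d\tau$ if $\alpha_d=\omega/d$. This gives the stated covariances and pseudo-covariances.

Finally, any sequence $\theta_d$ has a subsequence that is generic, or of the form $\omega_d/d$ or $\pi+\omega_d/d$ with $\omega_d$ convergent. Along it, $\zeta_d(\theta_d)$ converges in law together with its second moment, by the above and (12). This proves uniform integrability. ∎

### B.3 Limit spaces

To each component of (3) we attach a *sector*. A sector consists of a Hilbert space $\mathcal H$, a self-adjoint operator $\mathsf D$, a Gaussian multiplier $\zeta=(Z,Y)$, and test functions $\Phi\in\mathcal H$ with finite-$d$ versions $J_d\Phi$. Below, $\Psi$ denotes a bounded Lipschitz function and $\omega_1,\omega_2,\dots$ a finite list of reals. Test functions are finite sums of the displayed expressions, and $J_d$ acts term by term.

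**Averaging sectors.** Each has a scalar *carrier* $\beta_d$ and a measure $\mathsf m$ on $[0,1]\times\mathbb T$.

| Type | Carrier $\beta_d$ | Measure $\mathsf m$ |
|---|---|---|
| near | $1$ | $\delta_0\otimes d\theta$ |
| far | $e^{i(d-1)\theta}$ | $\delta_1\otimes d\theta$ |
| bulk | a coordinate of a diffuse sequence | the corresponding diagonal entry of $\mu$ |

Two carriers have a cross measure, defined as in (2). For coordinates of one diffuse sequence it is an entry of $\mu$, and for carriers of different types it is zero.

The space $\mathcal H$ consists of the measurable fields $A(x,\theta)\in\mathcal G_\theta$ with $\int\mathbb E|A|^2d\mathsf m<\infty$. Here all the Brownian motions are realized as $f(\theta)^{1/2}$ times one standard circular motion. We take $\mathsf D=x+\mathsf P$, $\zeta=\Xi(0)$, and
$$
\Phi=e^{i\omega_0x}\,\Psi\big(\theta,(\Xi(\omega_i))_i\big),\qquad
J_d\Phi(\theta)=\beta_d(\theta+\omega_0/d)\,\Psi\big(\theta,(\zeta_d(\theta+\omega_i/d))_i\big).
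$$

**Wave sectors.** For a frequency $\vartheta_d$, let $\Xi$ be the limit process of Lemma 2. The space $\mathcal H$ consists of the $\Xi$-measurable random functions $A(\omega)$ with $\mathbb E\int_{\mathbb R}|A|^2\,d\omega/2\pi<\infty$. We take $\mathsf D=-i\partial_\omega$, $\zeta=\Xi(\omega)$, and
$$
\Phi(\omega)=\phi(\omega)\,\Psi\big((\Xi(\omega_i),\Xi(\omega+\omega_i))_i\big),\qquad\phi\in C_c^1(\mathbb R).
$$
For $|\omega|\le\pi d$, the value $J_d\Phi(\vartheta_d+\omega/d)$ is $\sqrt d$ times this expression, with $\Xi(\cdot)$ replaced by $\zeta_d(\vartheta_d+\cdot/d)$. A continuous function of $\theta$ acts on a wave sector through its value at $\vartheta$.

Test functions are dense in $\mathcal H$ by the monotone class theorem. By truncation, they are also dense for the mixed norm
$$
\|A\|_{2,4}^2=\int(\mathbb E|A|^4)^{1/2},
$$
where the integral is against $\mathsf m$ or $d\omega/2\pi$. The group $e^{i\omega\mathsf D}$ preserves this norm.

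**Lemma 3 (Inner products).** Let $\Phi,\Phi'$ be test functions.

(a) For two averaging sectors with cross measure $\mathsf m'$, we have $\langle J_d\Phi,J_d\Phi'\rangle\to\int\mathbb E[\Phi\bar\Phi']\,d\mathsf m'$ in $L^1$.

(b) Within one wave sector, $\langle J_d\Phi,J_d\Phi'\rangle\to\int\Phi\bar\Phi'\,d\omega/2\pi$ in law. This holds jointly for finitely many pairs and separated frequencies, with independent limits at different frequencies.

(c) The inner product tends to $0$ in $L^1$ between a wave sector and an averaging sector, and between two wave sectors with $d|\vartheta_d-\vartheta'_d|\to\infty$.

*Proof.* (a) It suffices to treat single terms. The inner product is $\int\gamma_d(\theta)\Psi_d(\theta)\,d\theta$. Here $\gamma_d$ is a product of two translated carriers, so it is deterministic, bounded in $L^1$, and $o(d)$ in $L^\infty$. The factor $\Psi_d(\theta)$ is a bounded Lipschitz function of $\theta$ and of finitely many $\zeta_d(\theta+\omega_i/d)$. Let $\Psi_\infty(\theta)$ be the expectation of its Gaussian counterpart, which is continuous in $\theta$.

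Choose $N_d\to\infty$ with $N_d\|\gamma_d\|_\infty/d\to0$. By Lemma 2 and compactness of $\mathbb T$,
$$
\mathbb E\Psi_d(\theta)-\Psi_\infty(\theta)\to0,\qquad\operatorname{Cov}(\Psi_d(\theta),\Psi_d(\theta'))\to0,
$$
uniformly where $|2\theta|$, $|2\theta'|$ and $|\theta\pm\theta'|$ are at least $N_d/d$. The excluded sets have vanishing weight under $|\gamma_d|$ and $|\gamma_d|\otimes|\gamma_d|$. So the inner product is $\int\gamma_d\Psi_\infty\,d\theta+o(1)$ in $L^2$. Approximate $\Psi_\infty$ uniformly by trigonometric polynomials and apply (2).

(b) By (12), the integral over $\omega$ is approximated in $L^1$ by Riemann sums, uniformly in $d$. Apply Lemma 2 to these sums.

(c) A wave test function is $O(\sqrt d)$ and is supported within $O(1/d)$ of its frequency. An averaging test function is $o(\sqrt d)$. Both claims follow. ∎

Write $\|A_d\|_{\mathbb E}^2=\mathbb E\|A_d\|^2$. Since $\|J_d\Phi\|$ is bounded, Lemma 3 gives $\|J_d\Phi\|_{\mathbb E}\to\|\Phi\|_{\mathcal H}$. We write $A_d\rightsquigarrow A$ if
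$$
\|A_d-J_d\Phi\|_{\mathbb E}\to\|A-\Phi\|_{\mathcal H}\quad\text{for every test function }\Phi .
$$
Equivalently, for each $\delta>0$ some $\Phi$ satisfies $\|A-\Phi\|_{\mathcal H}\le\delta$ and $\limsup_d\|A_d-J_d\Phi\|_{\mathbb E}\le\delta$. For vectors, the notation is understood coordinatewise.

This convergence is linear, implies convergence of norms, and is stable under approximation in norm. By Cauchy–Schwarz, **Lemma 3 extends to all sequences $A_d\rightsquigarrow A$ and $A_d'\rightsquigarrow A'$.** To prove that uniformly bounded operators respect this convergence, it suffices to check it on test functions.

Let $\Pi_t=\mathbf 1_{I_t}(\mathsf D)$. In bulk and wave sectors let $\mathsf Q=\mathbf 1_{[0,1]}(\mathsf D)$. In the near and far sectors, use this definition on fields of mean zero. On deterministic fields, let $\mathsf Q$ be the projection on $H^2_+$ in the near sector and on $H^2_-$ in the far sector.

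Call $A_d$ *tame* if $|A_d|$ is bounded pointwise by a deterministic function of bounded $L^2$ norm. Every $J_d\Phi$ is tame. For $\phi\in C_c^\infty$, the operator $\phi(D_d)$ preserves tameness, because it is an integral of translations against an integrable weight.

**Lemma 4.** Let $A_d\rightsquigarrow A$.

(a) $gA_d\rightsquigarrow gA$ for every continuous function $g(\theta)$.

(b) $\phi(D_d)A_d\rightsquigarrow\phi(\mathsf D)A$ for bounded continuous $\phi$. Also $\Pi_{t,d}A_d\rightsquigarrow\Pi_tA$ and $Q_dA_d\rightsquigarrow\mathsf QA$.

(c) If $A_d$ is tame, then $\zeta_dA_d\rightsquigarrow\zeta A$ and $\bar\zeta_dA_d\rightsquigarrow\bar\zeta A$.

*Proof.* (a) For Lipschitz $g$ this is immediate on test functions. Then approximate $g$ uniformly.

(b) On test functions, $e^{i\omega D_d}J_d\Phi=J_de^{i\omega\mathsf D}\Phi+O(1/d)$. Hence $e^{i\omega D_d}A_d\rightsquigarrow e^{i\omega\mathsf D}A$. By Lévy's continuity theorem, the spectral measure of $D_d$ at $A_d$, for the norm $\|\cdot\|_{\mathbb E}$, converges weakly to that of $\mathsf D$ at $A$.

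Let $\phi$ be bounded and almost everywhere continuous for the limit measure. Approximate it in $L^2$ of that measure by a finite sum $\phi'$ of exponentials. Then
$$
\|(\phi-\phi')(D_d)A_d\|_{\mathbb E}\to\|(\phi-\phi')(\mathsf D)A\|_{\mathcal H},
$$
which proves the claim for $\phi$. The same argument covers intervals whose endpoints converge to points that are not atoms.

In wave sectors, $\mathsf D$ has no eigenvectors. In averaging sectors, its eigenvectors are deterministic fields, with eigenvalues in $[0,1]$. This settles $\Pi_{t,d}$. It also settles $Q_d$ in wave sectors and on fields of mean zero.

For deterministic fields it suffices to take $\Phi=e^{i\omega x+il\theta}$. In the near sector, $Q_d$ eventually keeps $J_d\Phi$ if $l\ge0$ and annihilates it otherwise. In the far sector the condition is $l\le0$. In a bulk sector, $(1-Q_d)J_d\Phi\to0$, because the coefficients of the carrier vanish at both ends.

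(c) Let $\zeta^{[M]}$ be the radial truncation of $\zeta$ at level $M$. Multiplication by it preserves test functions, so $\zeta_d^{[M]}A_d\rightsquigarrow\zeta^{[M]}A$. By tameness and uniform integrability,
$$
\sup_d\|(\zeta_d-\zeta_d^{[M]})A_d\|_{\mathbb E}\to0\qquad(M\to\infty).
$$
Hence $\zeta^{[M]}A$ is Cauchy in $\mathcal H$, its limit is $\zeta A$, and the claim follows. ∎

### B.4 Convergence of the solutions

In any sector, let $\mathcal K=(\operatorname{Ran}\mathsf Q)^p\oplus\bigoplus_t\operatorname{Ran}\Pi_t$. Define $\mathcal L$ by (10), with $\mathsf Q$ in place of $Q_d$ and
$$
(\mathsf Xv)_t=\sqrt a\,\Pi_t(v^{(t)\top}Z^{(t)}),\qquad(\mathsf X^*r)^{(t)}=\sqrt a\,\mathsf Q(\bar Z^{(t)}r_t).
$$
Hölder's inequality gives $\|\mathcal LA\|_{\mathcal H}\le C\|A\|_{2,4}$.

We use two standard facts about Wiener chaos [22]:

- On chaos of bounded degree, the $L^4$ and $L^2$ norms are equivalent.
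- Multiplication by a centered Gaussian variable of bounded variance maps degree $j$ into degrees $j\pm1$, with norm $O(\sqrt{j+1})$.

Let $\mathcal K^0\subset\mathcal K$ consist of the elements of bounded degree. On this subspace, $\operatorname{Re}\langle\mathcal LA,A\rangle_{\mathcal H}\ge\min(1,c_*)\|A\|_{\mathcal H}^2$.

**Lemma 5.** The set $\mathcal L\mathcal K^0$ is dense in $\mathcal K$, so $\mathcal L^{-1}$ extends to a bounded operator on $\mathcal K$. If $G_d\in\mathcal K_d$ and $G_d\rightsquigarrow G$, then $\mathcal L_d^{-1}G_d\rightsquigarrow\mathcal L^{-1}G$.

*Proof.* Let $A\in\mathcal K$ be orthogonal to $\mathcal L\mathcal K^0$. Let $\tau_N$ multiply the chaos of degree $j$ by $\min(1,(2-j/N)_+)$. It commutes with $\mathsf Q$, $\Pi_t$ and $\Lambda_b$. By the second fact above, $\|[\mathcal L,\tau_N]\|=O(N^{-1/2})$. Now
$$
0=\langle\mathcal L\tau_N^2A,A\rangle_{\mathcal H}=\langle\mathcal L\tau_NA,\tau_NA\rangle_{\mathcal H}+\langle[\mathcal L,\tau_N]\tau_NA,A\rangle_{\mathcal H}.
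$$
Thus $\|\tau_NA\|_{\mathcal H}^2=O(N^{-1/2})$, and $A=0$.

For the second claim, Lemma 4(b) shows that $G\in\mathcal K$. Given $\delta>0$, choose $A\in\mathcal K^0$ with $\|\mathcal LA-G\|_{\mathcal H}\le\delta$. We approximate each coordinate of $A$ within $\delta$, in $\|\cdot\|_{2,4}$, by an element
$$
\mathsf Q\Phi_0+\phi(\mathsf D)\Phi. \tag{13}
$$
Here $\phi$ is smooth, with compact support in the interior of $[0,1]$ for a $v$-coordinate and of $I_t$ for the coordinate $r_t$. The deterministic test function $\Phi_0$ occurs only for $v$-coordinates in averaging sectors, where it approximates the mean.

To obtain (13), note that the remaining part has no spectral mass at the endpoints of its interval. It is therefore approximated in $\mathcal H$ by its images under such cutoffs $\phi(\mathsf D)$. The cutoffs preserve the degree, so the approximation also holds in $\|\cdot\|_{2,4}$. Once $\phi$ is fixed, $\phi(\mathsf D)$ is bounded for this norm, and its argument can be replaced by a test function.

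Let $A'$ be the vector with coordinates (13), and let $A_d'$ have coordinates $Q_dJ_d\Phi_0+\phi(D_d)J_d\Phi$. Then $A'_d$ is tame and lies in $\mathcal K_d$ for large $d$. Lemma 4 gives $A_d'\rightsquigarrow A'$ and $\mathcal L_dA_d'\rightsquigarrow\mathcal LA'$. Therefore
$$
\limsup_d\|\mathcal L_d^{-1}G_d-A_d'\|_{\mathbb E}\le C\|G-\mathcal LA'\|_{\mathcal H}\le C'\delta,\qquad\|\mathcal L^{-1}G-A'\|_{\mathcal H}\le C'\delta .
$$
Since $\delta$ is arbitrary, the lemma follows. ∎

Formula (11) also holds in the limit, in the following form. Suppose that $(v_n,r_n)\to(v,r)$ and $\mathcal L(v_n,r_n)\to(\chi,\epsilon)$, with $(v_n,r_n)$ in a linear class on which $\mathsf X$ and $\mathsf X^*$ are adjoint. Then, with the infimum over the first components of that class,
$$
\inf\mathcal J=\operatorname{Re}\big(\langle\epsilon,r\rangle-\langle v,\chi\rangle\big). \tag{14}
$$
Indeed, $v_n$ exactly minimizes the objective with data $\mathcal L(v_n,r_n)$, and that minimum is given by (11). Letting $n\to\infty$ against a fixed competitor gives "$\ge$". Evaluating $\mathcal J$ at $v_n$ gives "$\le$".

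### B.5 Proof of Proposition 3

By (11), $V_d$ is Lipschitz in $w^\star$ on bounded sets, with constant $C(1+\|\epsilon_d\|)$. Also $|\mathcal W_k|\le C\|g_k\|^2$. We may therefore assume that (3) is an exact decomposition with finitely many waves.

Write a generic wave as $(E_dg+\overline{E_dg})/\sqrt2$, where the bar conjugates the coefficients. Its two halves belong to the sectors of $\vartheta_d$ and $-\vartheta_d$. Split $(\chi_d,\epsilon_d)$ according to (3), and assign $\epsilon_d$ and $Q_d\sum_tb_t\varphi_t$ to the near sector.

Each piece converges in its sector. In averaging sectors this follows from Lemma 4. For waves,
$$
d^{-1/2}(E_dg)(\vartheta_d+\omega/d)\to\int_0^1g(x)e^{i\omega x}dx
$$
locally uniformly, and the $L^2$ norms converge. By Lemma 5, the corresponding solutions converge too.

Insert these solutions in (11), and expand $\langle w^\star,\Lambda w^\star\rangle$ in the same way. By Lemma 3, all cross terms vanish except those between the coordinates of $\rho$. We identify the remaining terms.

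*Near and far sectors.* Apply (14) with the class $\mathcal K^0$. An admissible $v$ is the sum of a mean $z\in H^2_\pm$ and a centered field, and the centered field is constrained separately at each $\theta$. For a fixed bound on the degree, its pointwise minimizer is linear in $(z(\theta),\alpha)$, with bounded measurable coefficients. So we may minimize under the integral. Letting the degree grow and using dominated convergence gives (5). These sectors contribute $\mathcal V^+$ and $\mathcal V^-$.

*Bulk sectors.* Here $\mathcal L$ acts separately at each $(x,\theta)$, and the density argument of Lemma 5 applies in each fiber. For $\chi\in\mathbb C^p$, let $(v,r)=\mathcal L^{-1}(\chi,0)$ and write $\mathbb Ev=\Gamma\chi$. Passing to the limit from $\mathcal K^0$ gives $\chi^*\Gamma\chi=\mathbb E[v^*\Lambda_bv+|r|^2]$, which is real. By (14),
$$
-\chi^*\Gamma\chi=\inf_z\{z^*hz-2\operatorname{Re}\chi^*z\}=-\chi^*h^{-1}\chi .
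$$
Hence $\Gamma=h^{-1}$. By Lemma 3(a), the bulk sectors together contribute $\int\operatorname{tr}[(\Lambda-\Lambda h^{-1}\Lambda)\,d\mu]$.

*Wave sectors.* The inverse Fourier transform in $\omega$ turns $\mathsf D$ into multiplication by the time variable, and $\mathsf X$ into $\sqrt a\,\mathbb B_k$. Consider finite sums of products of a finite-chaos variable and a smooth function compactly supported inside the relevant interval. They approximate every element of $\mathcal K^0$ in $\|\cdot\|_{2,4}$.

Choose approximate solutions of this form, and pass to an almost surely convergent subsequence. Then (14) applies pathwise, with the infimum over $C_c^\infty(0,1)$, which is a core for $\mathbb B_k$. By Lemma 3(b), the contribution converges in law to $\mathcal W_k$, independently for different $k$. For a generic wave, the two halves give identical values because $H$ is real, and each has weight $1/2$.

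All these limits hold jointly for finitely many $(a,b)$. This proves $V_d\to\mathcal V$.

For (9), fix $x\in(0,1)$. The carrier $e^{i\lfloor xd\rfloor\theta}$ is diffuse, with measure $\delta_x\otimes d\theta$. By the bulk computation, the trace of the diagonal block of $Q_d\mathbf CQ_dH^{-1}$ at lag $\lfloor xd\rfloor$ tends in $L^1$ to $\int\operatorname{tr}(\mathbf Ch^{-1}(x,\theta))\,d\theta$. These traces are uniformly bounded, so we may integrate over $x$. ∎

## C Risk Estimation (Proof of Theorem 1)

**Step 1: Regularity.** Homogenize the objective in (4) by replacing $w^\star$ with $\alpha w^\star$ and every $e$ with $\alpha e$, and add $\alpha^2$. This is a quadratic form in $(v,\alpha)$, with matrix
$$
M(a,b)=M_0+aM_1+\sum_tb_tS_t\succeq c_*I,
$$
where $S_t$ is padded with zeros. If the index $0$ refers to $\alpha$, then $1+V_d=1/(M^{-1})_{00}$. The matrix $M^{-1}-H^{-1}\oplus0$ has rank one and bounded norm, so $d^{-1}\operatorname{tr}(S_tM^{-1})=\Delta_{d,t}+O(1/d)$.

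We have $M_1\preceq M/a$ and $S_t\preceq CM$. Thus, on a complex neighborhood of $(a,b)$ that does not depend on $d$, the perturbed matrix $M'$ satisfies $\|M^{-1/2}(M'-M)M^{-1/2}\|\le1/3$. The same holds for $H$. A Neumann series shows that, on this neighborhood, $1+V_d$ is holomorphic and bounded by twice its value at the center, and $\Delta_{d,t}$ is holomorphic and bounded.

Since $1+V_d\le M_{00}$ is tight, all derivatives of $V_d$ and $\Delta_{d,t}$ are locally uniformly tight. In case (ii), Proposition 3 now shows that $\mathcal V$ and $\Delta_t$ are smooth, and that convergence holds locally uniformly with all derivatives. It holds in law for $V_d$ and in probability for $\Delta_{d,t}$.

In case (i), it suffices to argue along subsequences on which the deterministic functions $V_d$ and $\Delta_{d,t}$ converge in this sense. By Step 2, the expressions (7) for these functions converge to the same expressions for their limits.

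**Step 2: The fixed point.** Consider
$$
\kappa_t\big(1/a+\Delta_t(a,b+\kappa)\big)=\nu_t,\qquad\kappa\in[0,\infty)^T. \tag{15}
$$
Brouwer's theorem on $\prod_t[0,a\nu_t]$ gives a solution. The functions $\Delta_t$ are nonincreasing in $b$. For $\ell\ge1$, the inequality $H(a,b+\ell\kappa)\preceq\ell H(a,b+\kappa)$ gives
$$
\Delta_t(a,b+\ell\kappa)\ge\Delta_t(a,b+\kappa)/\ell. \tag{16}
$$
Suppose that two solutions satisfy $\ell=\max_{t:\nu_t>0}\kappa'_t/\kappa_t>1$. At a maximizing index,
$$
\nu_t\ge\ell\kappa_t\big(1/a+\Delta_t(a,b+\kappa)/\ell\big)>\nu_t,
$$
which is impossible. So the solution $\kappa(a,b)$ is unique.

At $(a,b)=(1,0)$, the matrix $K$ has nonnegative entries, and its row $t$ vanishes if $\nu_t=0$. Differentiating (16) at $\ell=1$ gives $(K\kappa)_t\le\kappa_t\Delta_t/(1+\Delta_t)$. Hence $K$ has spectral radius less than $1$.

By the implicit function theorem, $\kappa(a,b)$ is smooth near $(1,0)$. At that point, differentiating (15) gives
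$$
(I-K)\,d(b+\kappa)=db+\Big(\frac{\kappa_t(1-\partial_a\Delta_t)}{1+\Delta_t}\Big)_{t\le T}\,da. \tag{17}
$$

**Step 3: The independent samples.** This is the usual leave-one-out argument. We give it because the constants must not depend on $\|M\|$.

Condition on the windows. Let $\mathbf z_i$ be the padded independent samples, and $t(i)$ their tasks. Put $G=(M+\frac ad\sum_i\mathbf z_i\mathbf z_i^\top)^{-1}$, and let $G_i$ be the same matrix without sample $i$. Define
$$
\delta_t=d^{-1}\,\mathbb E\operatorname{tr}(S_tG),\qquad\kappa_t^d=\frac{m_t/d}{1/a+\delta_t},\qquad\bar G=M(a,b+\kappa^d)^{-1}.
$$
Let $\mathbf B$ have nuclear norm $O(1)$. Assumption 2 gives $\mathbb E|\mathbf z_i^\top\mathbf B\mathbf z_i|^2=O(1)$. The Sherman–Morrison formula then gives $\mathbb E|\operatorname{tr}\mathbf B(G-G_i)|^2=O(d^{-2})$, and the Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}\mathbf BG)=O(1/d)$.

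Taking $\mathbf B=S_t/d$ and using Assumption 2 once more, we get
$$
\mathbb E\big|\mathbf z_i^\top G_i\mathbf z_i/d-\delta_{t(i)}\big|^2=O(1/d).
$$
The resolvent identity reads
$$
\operatorname{tr}\mathbf B(G-\bar G)=\frac1d\sum_i\left[\frac{\operatorname{tr}(S_{t(i)}\bar G\mathbf BG)}{1/a+\delta_{t(i)}}-\frac{\mathbf z_i^\top\bar G\mathbf BG_i\mathbf z_i}{1/a+\mathbf z_i^\top G_i\mathbf z_i/d}\right].
$$
Replace $G$ by $G_i$ in the first term, and the second denominator by $1/a+\delta_{t(i)}$. This costs $O(d^{-1/2})$ in $L^1$, and each bracket then has mean zero. Together with the variance bound, this gives $\mathbb E|\operatorname{tr}\mathbf B(G-\bar G)|=O(d^{-1/2})$.

With $\mathbf B=S_t/d$, we find that the bounded vector $\kappa^d$ solves (15) up to an error that vanishes in probability. Uniqueness and compactness give $\kappa^d\to\kappa(a,b)$ in probability.

Let $U_d(a,b)$ be the minimum in (4) when the empirical sum runs over all training samples. Then $1+U_d=1/G_{00}$. Take for $\mathbf B$ the projection on the coordinate $0$. Since $1/G_{00}$ and $1/\bar G_{00}$ are tight,
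$$
U_d(a,b)-V_d\big(a,b+\kappa(a,b)\big)\to0\quad\text{in probability}. \tag{18}
$$

**Step 4: Differentiation.** The function $U_d$ is concave, and its minimizer at $(1,0)$ is $\hat w-w^\star$. By the envelope theorem,
$$
\nabla U_d(1,0)=(\mathcal R_{\rm train},\mathcal R_1,\dots,\mathcal R_T).
$$
Each partial derivative of $U_d$ lies between its two one-sided difference quotients. The second function in (18) has tight second derivatives near $(1,0)$. Hence the gradients of the two functions at $(1,0)$ differ by $o(1)$ in probability. The chain rule, (17) and Step 1 now give (7).

Finally, comparison of $\hat w$ with $w^\star$ in (1) bounds every risk by $C(1+d^{-1}\sum e^2)$, where the sum is over the training samples. This bound is uniformly integrable, by stationarity for the windows and by Assumption 2 for the other samples. The statements about expectations and $L^1$ convergence follow. ∎

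## D Proofs for Sections 4.2 and 4.3

**Proof of Proposition 1.** Here $\mathcal R_t^\infty=\partial_{b_t}\mathcal V(1,0)$. Since $w^+=0$, the term $\mathcal V^+$ is the limit of $\mathbb EV_d$ for the signal $w^\star=0$. For that signal, averaging over the noise gives
$$
\mathbb E_eV_d=\sigma^2\Big[\sum_tb_t+a\Big(\sum_t\frac{n_t}d-p+\frac1d\operatorname{tr}(Q_d\Lambda_bQ_dH^{-1})\Big)\Big].
$$
By (9),
$$
\mathcal V^+=\sigma^2\Big[\sum_tb_t+a\Big(\sum_tc_t-p+\iint\operatorname{tr}(\Lambda_bh^{-1})\,d\theta\,dx\Big)\Big].
$$
Also $\mathcal V^-=0$. The matrix $h^{-1}$ is a compression of $\mathcal L^{-1}$, and $b$ enters $\mathcal L$ as a bounded perturbation. We may therefore differentiate (6) under the integrals, which gives the formula. ∎

**Proof of Theorem 2.** We first show that a resolved signal satisfies (8) exactly when it has no waves. The diffuse part satisfies (8) by definition. The end parts and the error in (3) do so by the bound $\sup_\theta|w(\theta)|\le\sqrt d\,\|w\|$ and approximation by finitely supported sequences.

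Conversely, if there is a wave, then $\langle w^\star,\psi_1\rangle\to\|g_1\|^2>0$. The wave $\psi_1$ is approximated in $L^2$ by functions of $L^1$ norm $O(d^{-1/2})$, so (8) fails.

By Lemma 1 and Theorem 1, it remains to show that the limit of $\mathcal R_{\rm test}$ is not constant when a wave is present. Up to an additive constant, $T$ times this limit is the sum of the independent variables $\sum_t\langle F_t(\vartheta^k)v_k,v_k\rangle$. Fix one wave and drop its index. Since $\sum_tF_t\succ0$ and $g\ne0$, it suffices to prove that both $g$ and $0$ lie in the support of
$$
v=(\Lambda+\mathbb B^*\mathbb B)^{-1}\Lambda g.
$$

The vector $v$ minimizes $\langle g-v,\Lambda(g-v)\rangle+\|\mathbb Bv\|^2$. For $g'\in C_c^\infty(0,1)$ close to $g$, we thus have
$$
\langle g-v,\Lambda(g-v)\rangle\le\langle g-g',\Lambda(g-g')\rangle+\|\mathbb Bg'\|^2 .
$$
The centered Gaussian vector $\mathbb Bg'$ is arbitrarily small with positive probability. So $g$ is in the support.

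Next take a real $r$ whose components $r_t$ are nonzero, smooth and compactly supported inside $I_t$. We have
$$
\langle v,\Lambda v\rangle+\|\mathbb Bv\|^2=\langle v,\Lambda g-\mathbb B^*r\rangle+\langle\mathbb Bv,r\rangle .
$$
By Cauchy–Schwarz,
$$
\langle v,\Lambda v\rangle\le\|\Lambda^{-1/2}(\Lambda g-\mathbb B^*r)\|^2+\|r\|^2 .
$$
For $\phi\ne0$, the variable $\langle\phi,\mathbb B^*r\rangle$ is a Wiener integral with kernels $\tau'\mapsto\int r_t(\tau)\phi^{(t)}(\tau-\tau')\,d\tau$. These are not all zero, because a convolution of nonzero compactly supported functions is nonzero. The spectral density of $u$ is positive definite, so this variable has positive variance.

The Gaussian vector $\mathbb B^*r$ therefore has full support: in real $L^2$ at a real frequency, and in complex $L^2$ at a generic one. Taking $\|r\|$ small shows that $0$ is in the support of $v$. ∎

**Proof of Proposition 2.** In (5) with $\alpha=0$, we may replace $v$ by its conditional expectation given the input component of $B$. This operation commutes with modulation and with multiplication by $Z$, and it does not increase the cost. After rescaling $B$, we see that $h$ depends on $(\Lambda,a,b,\theta)$ only through $\Lambda+bF(\theta)$ and $aF(\theta)$.

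Applying (9) to Gaussian white noise identifies this dependence:
$$
\int_0^1h^{-1}(x,\theta)\,dx=\int\frac{\pi_c(dy)}{\Lambda+(b+ay)F(\theta)} .
$$
Proposition 1 now gives the formula. The matrix $X^\top X$ has rank at most $n$, so $\pi_c(\{0\})\ge(1-c)_+$. This gives the lower bound.

For independent samples, apply case (ii) with no windows and $\nu=c$. Then $h=\Lambda+bF$, and (7) becomes
$$
\kappa+\int\frac{\kappa F}{\Lambda+\kappa F}\,d\theta=c,\qquad
\mathcal R_1^\infty=\frac{\int\Lambda^2F(\Lambda+\kappa F)^{-2}\,d\theta}{1-c^{-1}\int\kappa^2F^2(\Lambda+\kappa F)^{-2}\,d\theta}.
$$
Evaluate these expressions at the indicator $F$ of a symmetric arc of measure $c/2$. Then $\kappa\ge c/2$, and the denominator is at least $1/2$. Hence $\mathcal R_1^\infty\le8\Lambda^2c^{-2}\int F\,d\theta$.

Choose $\Lambda$ with $8\Lambda^2/c^2<\delta$. The expressions are continuous under bounded $L^1$ convergence of $F$, so we may replace $F$ by a Fejér mean of high order. By the Fejér–Riesz theorem, that mean is the spectral density of a finite Gaussian moving average. ∎

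## E Limitations

Theorem 1 gives no rate of convergence. The number of tasks, the stride and the positive definite penalty are fixed. The windows must come from a stationary short-memory series, so arbitrary feature covariances are covered only when there are no windows. The matrix $h$ is defined by the quadratic problem (5). Truncating the chaos expansion approximates it from above, but we know no elementary formula for it.
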